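# SYMMETRIC ERROR ESTIMATES WITHOUT SUBSPACE ERROR FOR PARABOLIC PDE'S ON PRESCRIBED CHANGING MESHES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A time-marching scheme of discontinuous Galerkin type is constructed for linear coercive parabolic equations on polygons and polyhedra. Every time step has its own shape-regular mesh. The meshes must be known in advance, but they need not be related to each other or to the step sizes. The scheme satisfies Céa's lemma in $L^2[0,T;H^1(\Omega)]$, with a uniform constant and no mesh-change term. It carries auxiliary unknowns whose number, averaged over time, is at most a constant multiple of the average number of elements. With logarithmically more unknowns, it is also quasi-optimal when the $L^\infty[0,T;L^2(\Omega)]$ norm is added, up to the square root of a logarithm. On uniform time grids this factor is nearly optimal among linear marching schemes with polylogarithmic memory overhead. On sufficiently fine discretizations, the version with logarithmic overhead gives the same estimates for nondegenerate solutions of a planar semilinear optimality system.

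## 1. Introduction

We consider the parabolic problem

$$
y_t-\operatorname{div}[A\nabla y]=F\ \text{ in }(0,T)\times\Omega,\qquad y=0\ \text{ on }(0,T)\times\partial\Omega,\qquad y(0)=y_0, \tag{1.1}
$$

and optimality systems built from it. The approximations lie in the usual discontinuous Galerkin (DG) space $\mathcal U_h$. On the $n$-th time step, of length $\tau_n$, they are polynomials of degree $k$ in time, with values in a finite element space of degree $l$ on a mesh $\mathcal T^n$.

The purpose of a symmetric error estimate is to show that a scheme is as accurate as its trial space permits. For a semilinear control problem, Chrysafinos and Karatzas [6] give an estimate of the form

$$
\|\text{error}\|_X\le C\big(\text{initial error}+\|\text{projection error}\|_X+\text{subspace error}\big),
$$

where $X=L^\infty[0,T;L^2(\Omega)]\cap L^2[0,T;H^1(\Omega)]$. The last term collects one contribution from every change of mesh. For smooth solutions its bound is of order $h^l\min\{h^2/\tau,h/\sqrt\tau\}$, which deteriorates when the time step is reduced. The difficulty is real: Dupont [10] showed that the Galerkin method may fail to converge to the solution when the mesh changes too often.

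We ask whether some other marching scheme is free of this term. The question requires a bound on memory, since one could otherwise store the exact solution. Even a common refinement of $N$ meshes can be at least $N$ times as large as each of them.

For every time grid and every prescribed sequence of uniformly shape-regular meshes, we construct a linear marching scheme such that

$$
\|y-y_h\|_{L^2[0,T;H^1(\Omega)]}\le C\inf_{v\in\mathcal U_h}\|y-v\|_{L^2[0,T;H^1(\Omega)]}. \tag{1.2}
$$

This holds for all $y_0\in L^2(\Omega)$ and $F\in L^2[0,T;H^{-1}(\Omega)]$. If $D_n$ is the number of unknowns in step $n$, then

$$
\sum_n\tau_nD_n\le C\sum_n\tau_n\,\#\mathcal T^n. \tag{1.3}
$$

The meshes need not be nested or quasi-uniform, and their $L^2$ projections need not be $H^1$-stable. For quasi-uniform time steps, as in [6], the total number of unknowns is proportional to the number of space-time elements.

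Three further results complete the picture. Put $L=1+\log(T/\min_n\tau_n)$, and let $d$ be the space dimension.

- If a factor $L^{d/3}$ is allowed in (1.3), the scheme is quasi-optimal in $X$ with constant $C\sqrt L$ (Theorem 5.2).
- For $d=2$, this version gives both estimates for nondegenerate solutions of the optimality system studied in [6], once $h$ and $\tau$ are small. No relation between $h$ and $\tau$ is required (Theorem 5.5).
- A linear marching scheme cannot satisfy (1.2) if its memory is bounded in terms of the past meshes and a fixed number of future ones. With polylogarithmic memory overhead and $N$ uniform steps, its worst-case constant in $X$ is at least $c\sqrt{\log N/\log\log N}$ (Theorems 6.2 and 6.3).

Advance knowledge of the meshes is natural in optimal control, where forward and backward sweeps run over the same sequence.

The main idea is to prepare each refinement early. A degree of freedom that will be needed for some length of time is stored for a comparable time beforehand, and is damped during this preparation. Its starting error then becomes an average of earlier approximation errors. The damping is chosen so that none of these errors is counted too often. A local Parseval frame allows this to be done separately for each coefficient without losing the energy inequality.

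### 1.1. Related results

Symmetric estimates on changing and moving meshes were developed in [10, 2, 11], and for DG schemes in [7]. Estimates under restrictions on the mesh changes appear in [12]. On a fixed space, quasi-optimality of the semidiscrete Galerkin method is equivalent to $H^1$-stability of the $L^2$ projection [22]. The backward Euler method is studied in [21], with additional terms when the space changes. The recent paper [16] examines the residuals left by mesh transfers and their effect on time error estimators.

Space-time wavelet, minimal residual and least-squares methods are quasi-optimal [19, 1, 14]. They couple all time levels and use other trial spaces and norms. We know of no earlier marching scheme with (1.2) and (1.3).

Several of our tools are borrowed. Comparison with the scheme without diffusion, and the discrete characteristic function, come from [7]. Local orthogonalization of hat functions by bubbles is due to Donovan, Geronimo and Hardin [9]. We smooth test functions in the spirit of [21, 23], using the reconstruction polynomial of [17]. Our auxiliary variable resembles the dynamic subscales of [8]. Refining one step ahead is familiar from multiresolution schemes [15], and our storage rule is a discrete form of F. Riesz's rising sun construction. The nonlinear argument follows [5].

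### 1.2. Synopsis

Section 2 fixes the notation and Section 3 constructs the frame. Section 4 defines the scheme and proves a stability estimate. The error estimates are in Section 5 and the lower bounds in Section 6. The quoted finite element results are stated in Appendix A.

## 2. Preliminaries

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded connected Lipschitz polytope. Write $Q=(0,T)\times\Omega$, $H=L^2(\Omega)$, $V=H_0^1(\Omega)$, and

$$
E=L^2[0,T;V],\qquad \|v\|_X=\|v\|_{L^\infty[0,T;H]}+\|v\|_E .
$$

The bilinear form $a$ may be nonsymmetric and may depend measurably on time. We assume

$$
a(v,v)\ge\eta\|v\|_V^2,\qquad |a(v,w)|\le C_c\|v\|_V\|w\|_V,\qquad \eta>0 .
$$

For $y_0\in H$ and $F\in L^2[0,T;V']$, the solution $y\in W(0,T)=E\cap H^1[0,T;V']$ satisfies

$$
B(y,w):=\int_0^T\big(-(y,w_t)+a(y,w)\big)dt=(y_0,w(0))+\int_0^T\langle F,w\rangle dt \tag{2.1}
$$

for all $w\in H^1[0,T;V]$ with $w(T)=0$. The form $B(v,w)$ is defined for every $v\in E$.

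Let $0=t^0<\dots<t^N=T$ be any partition. Put $I_n=(t^{n-1},t^n]$, $\tau_n=|I_n|$ and $\tau=\max_n\tau_n$.

**Assumption 2.1.** *Each $\mathcal T^n$ is a conforming simplicial mesh of $\Omega$, and these meshes have a common shape-regularity bound.*

Let $h$ be the largest element diameter among the meshes. Fix $k\ge0$ and $l\ge1$. Let $U_h^n\subset V$ be the Lagrange space of degree $l$ on $\mathcal T^n$, and set

$$
\mathcal U_h=\{v:\ v|_{I_n}\in\mathcal P_k[I_n;U_h^n],\ n=1,\dots,N\}.
$$

We use the projections $P_n:H\to U_h^n$ of A.1, which are uniformly bounded in both $H$ and $V$. The operator $P$ acts as $P_n$ on $I_n$. A bar denotes the $L^2$ projection in time onto piecewise polynomials of degree $k$.

Until Section 5.3, constants depend only on $\Omega,k,l,\eta,C_c$ and the shape-regularity bound. In particular, they do not depend on $T$ or on the partition.

## 3. A local Parseval frame

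### 3.1. Construction

Fix nested, quasi-uniform, uniformly shape-regular meshes $\mathcal S_i$ of size comparable to $2^{-i}$, obtained by uniform refinement. Let $S_i\subset V$ be their piecewise linear spaces. These meshes are unrelated to the $\mathcal T^n$.

**Lemma 3.1.** *There are an integer $s\ge1$ and countably many piecewise linear functions $\psi_\nu\in V$ with the following properties. Each index $\nu$ has a level $j\ge0$, a size $h_\nu=h_j=2^{-sj}$ and a point $\xi_\nu\in\Omega$.*

*(a) The function $\psi_\nu$ vanishes outside $\Omega_\nu=\{x\in\Omega:|x-\xi_\nu|\le Ch_\nu\}$. We have $|\Omega_\nu|\ge ch_\nu^d$, and the sets $\Omega_\nu$ of one level have bounded overlap.*

*(b) Functions of level $j\ge1$ are $H$-orthogonal to $S_{s(j-1)}$.*

*(c) For a sequence $\mathbf z$, put*

$$
\Psi\mathbf z=\sum_\nu z_\nu\psi_\nu,\qquad |\mathbf z|_0^2=\sum_\nu z_\nu^2,\qquad |\mathbf z|_1^2=\sum_\nu h_\nu^{-2}z_\nu^2 .
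$$

*For $v\in H$, let $\mathbf v=((v,\psi_\nu))_\nu$. Then*

$$
\Psi\mathbf v=v,\qquad |\mathbf v|_0=\|v\|_H,\qquad \|\Psi\mathbf z\|_H\le|\mathbf z|_0, \tag{3.1}
$$

$$
|\mathbf v|_1\le C\|v\|_V\quad(v\in V),\qquad \|\Psi\mathbf z\|_V\le C_\Psi|\mathbf z|_1 . \tag{3.2}
$$

*Proof.* *Step 1: Bubbles.* For $K\in\mathcal S_{sj}$, let $B_K$ consist of the functions in $S_{s(j+1)}$ that vanish outside $K$. Let $Q_K$ be the $L^2(K)$ projection onto $B_K$.

Let $p$ be affine. Setting its fine nodal values on $\partial K$ to zero changes it only on a layer of relative volume $O(2^{-s})$. Hence $\|p-Q_Kp\|_K^2\le C2^{-s}\|p\|_K^2$, where $\|\cdot\|_K$ is the $L^2(K)$ norm. Fix $s$ so large that $\dim B_K>d+1$ and

$$
\|Q_Kp\|_K^2\ge\frac{d+1}{d+2}\|p\|_K^2\qquad\text{for all affine }p .
$$

There is then an affine $p$ with $(Q_Kp,q)_K=(1,q)_K$ for all affine $q$. Taking $q=p$ gives $\|Q_Kp\|_K^2\le\frac{d+2}{d+1}|K|$. Add to $Q_Kp$ a suitable element of $B_K$ orthogonal to the affine functions. This gives $b_K\in B_K$ with

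$$
(b_K,q)_K=(1,q)_K\quad\text{for affine }q,\qquad \|b_K\|_K^2=\frac{d+2}{d+1}|K| .
$$

For distinct barycentric coordinates $\beta,\beta'$ of $K$, it follows that

$$
\frac{(\beta,b_K)_K(\beta',b_K)_K}{\|b_K\|_K^2}=\frac{|K|}{(d+1)(d+2)}=(\beta,\beta')_K. \tag{3.3}
$$

*Step 2: The frame.* Put $Y_j=S_{sj}+\operatorname{span}\{b_K:K\in\mathcal S_{sj}\}$, so that $S_{sj}\subset Y_j\subset S_{s(j+1)}$. Subtract from each hat function of $S_{sj}$ its projection onto the bubbles. By (3.3), the resulting functions are mutually orthogonal. Together with the bubbles, and after normalization, they form an orthonormal basis $\{\chi_\nu\}$ of $Y_j$. Each $\chi_\nu$ is supported in a vertex patch or in one simplex. Let $\xi_\nu$ be the corresponding vertex or barycenter.

Let $Q_j$ be the $H$ projection onto $Y_j$, with $Q_{-1}=0$, and put $\Delta_j=Q_j-Q_{j-1}$. Define $\psi_\nu=\Delta_j\chi_\nu$ for indices of level $j$. Property (a) follows from the locality of the orthonormal bases, and (b) is immediate.

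The projections $\Delta_j$ are mutually orthogonal and sum to the identity. Moreover, the sum of $(v,\psi_\nu)^2$ over level $j$ equals $\|\Delta_jv\|_H^2$. Thus $v\mapsto\mathbf v$ is an isometry with adjoint $\Psi$, which proves (3.1).

The inclusions $S_{sj}\subset Y_j\subset S_{s(j+1)}$ and A.2 give

$$
\|v\|_V^2\simeq\|v\|_H^2+\sum_jh_j^{-2}\|v-Q_jv\|_H^2\simeq\sum_jh_j^{-2}\|\Delta_jv\|_H^2 .
$$

This proves the first bound in (3.2). For finite sequences the second follows because $\|\Delta_j\Psi\mathbf z\|_H^2$ is at most the sum of $z_\nu^2$ over level $j$. It extends by density. ∎

### 3.2. Finite element functions in the frame

Let $\mathfrak h_n$ be the continuous piecewise linear function on $\mathcal T^n$ whose value at a vertex is the largest diameter of an adjacent element. Neighboring elements have comparable diameters. Therefore $\mathfrak h_n\simeq h_K:=\operatorname{diam}K$ on each element $K$, and $\nabla\mathfrak h_n$ is uniformly bounded. Since $\Omega$ is a Lipschitz domain, $\mathfrak h_n$ is uniformly Lipschitz.

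For a parameter $\varepsilon>0$, the *active* indices of step $n$ are

$$
\Lambda_n=\{\nu:\ h_\nu\ge\varepsilon\,\mathfrak h_n(\xi_\nu)\}.
$$

**Lemma 3.2.** *For all sufficiently small $\varepsilon$, we have $\#\Lambda_n\le C\varepsilon^{-d}\#\mathcal T^n$, and every $v\in U_h^n$ satisfies*

$$
\sum_{\nu\notin\Lambda_n}h_\nu^{-2}(v,\psi_\nu)^2\le C\varepsilon\|v\|_V^2,\qquad
\sum_{\nu\notin\Lambda_n}(v,\psi_\nu)^2\le C\varepsilon^3\|v\|_H^2 . \tag{3.4}
$$

*Proof.* For small $\varepsilon$, all indices of level zero are active. By Lipschitz continuity, $\varepsilon\mathfrak h_n\le2h_\nu$ on $\Omega_\nu$ if $\nu$ is active, and $\varepsilon\mathfrak h_n\ge h_\nu/2$ on $\Omega_\nu$ otherwise. Lemma 3.1(a) gives

$$
\#\Lambda_n\le C\int_\Omega\sum_{j:\,2h_j\ge\varepsilon\mathfrak h_n(x)}h_j^{-d}\,dx
\le C\varepsilon^{-d}\int_\Omega\mathfrak h_n^{-d}\,dx\le C\varepsilon^{-d}\#\mathcal T^n .
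$$

Fix $j\ge1$. Let $O_j$ be the union of the sets $\Omega_\nu$ over the inactive indices of level $j$, and let $v_j\in S_{s(j-1)}$ be the nodal interpolant of $v$. Use Lemma 3.1(b), and apply (3.1) to $1_{O_j}(v-v_j)$. We obtain

$$
\sum_{\nu\notin\Lambda_n,\ \text{level }j}(v,\psi_\nu)^2\le\|v-v_j\|_{L^2(O_j)}^2 .
$$

If $K\in\mathcal T^n$ meets $O_j$, then $h_j\le C\varepsilon h_K$. For small $\varepsilon$, the simplices of $\mathcal S_{s(j-1)}$ that meet $K$ therefore lie in the patch $K^*$ of elements touching $K$.

On the simplices contained in $K$ we have $|v-v_j|\le Ch_j^2h_K^{-1}\|\nabla v\|_{L^\infty(K)}$. The remaining ones cover a part of $K$ of volume at most $Ch_jh_K^{d-1}$, and there $|v-v_j|\le Ch_j\|\nabla v\|_{L^\infty(K^*)}$. By an inverse estimate,

$$
\|v-v_j\|_K^2\le Ch_j^3h_K^{-1}\|\nabla v\|_{L^2(K^*)}^2 .
$$

Multiply by $h_j^{-2}$, sum over $h_j\le C\varepsilon h_K$, and then sum over $K$. This gives the first bound. Without the weight, the sum is at most $C\varepsilon^3\sum_Kh_K^2\|\nabla v\|_{L^2(K^*)}^2\le C\varepsilon^3\|v\|_H^2$. ∎

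## 4. The discrete problem

### 4.1. Stored indices and damping

**Definition 4.1.** For each $\nu$, set $q_\nu^N=0$. For $n=N,\dots,1$, define

$$
(q_\nu^{n-1},\omega_\nu^n)=
\begin{cases}
(q_\nu^n+\tau_n,\ 1), & \nu\in\Lambda_n,\\
(q_\nu^n-\tau_n,\ 1-2\tau_n/q_\nu^n), & \nu\notin\Lambda_n,\ q_\nu^n>2\tau_n,\\
(0,\ 0), & \nu\notin\Lambda_n,\ q_\nu^n\le2\tau_n .
\end{cases}
$$

The *stored* indices of step $n$ are those in the first two cases, that is, $\Lambda_n^+=\{\nu:q_\nu^{n-1}>0\}$. We also set $\omega_\nu^0=1$.

These quantities depend only on the partition, the meshes and $\varepsilon$. Inspection of the three cases gives $0\le\omega_\nu^n\le1$ and

$$
q_\nu^{n-1}=\tau_n1_{\{\nu\in\Lambda_n^+\}}+\omega_\nu^nq_\nu^n,\qquad (1-\omega_\nu^n)q_\nu^n\le2\tau_n. \tag{4.1}
$$

The next lemma is the reason that mesh changes do not accumulate.

**Lemma 4.2.** *(a) The stored sets satisfy*

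$$
\sum_n\tau_n\#\Lambda_n^+\le2\sum_n\tau_n\#\Lambda_n,\qquad \max_n\#\Lambda_n^+\le CL\max_n\#\Lambda_n .
$$

*(b) Given sequences $\boldsymbol\rho^1,\dots,\boldsymbol\rho^N$, let*

$$
e_\nu^0=0,\qquad e_\nu^n=\omega_\nu^ne_\nu^{n-1}+(1-\omega_\nu^n)\rho_\nu^n. \tag{4.2}
$$

*Define $\mathbf e$ on $I_n$ by $e_\nu(t)=1_{\{\nu\in\Lambda_n^+\}}e_\nu^{n-1}$. Then*

$$
\int_0^T|\mathbf e|_1^2dt\le2\sum_n\tau_n|\boldsymbol\rho^n|_1^2,\qquad
\sup_t|\mathbf e(t)|_0^2\le3L\max_n|\boldsymbol\rho^n|_0^2 . \tag{4.3}
$$

*Proof.* We fix $\nu$ and omit it from the notation.

(a) As $n$ decreases, $q$ increases by $\tau_n$ on an active step and decreases by $\tau_n$ on an inactive stored step. It does not increase on the other steps. Since $q^0\ge0=q^N$, the inactive stored time is at most the active time. Summing over $\nu$ gives the first bound.

Suppose that $\nu\in\Lambda_n^+$, and let $m\ge n$ be the first index with $q^m=0$. Then $q^{n-1}>0$ equals the active time minus the inactive time in $(t^{n-1},t^m]$. Choose the least $i\ge0$ with $t^m-t^{n-1}\le2^i\tau_n$. The index $\nu$ is active during at least a quarter of $(t^{n-1},t^{n-1}+2^i\tau_n]$. For fixed $i$, at most $4\max_m\#\Lambda_m$ indices have this property. There are at most $CL$ possible values of $i$.

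(b) Convexity gives $(e^n)^2\le\omega^n(e^{n-1})^2+(1-\omega^n)(\rho^n)^2$. Multiplying by $q^n$ and using (4.1), we find

$$
q^n(e^n)^2+\tau_n1_{\{\nu\in\Lambda_n^+\}}(e^{n-1})^2\le q^{n-1}(e^{n-1})^2+2\tau_n(\rho^n)^2 .
$$

Sum over $n$, multiply by $h_\nu^{-2}$, and sum over $\nu$. This proves the first bound.

For the second, let $\nu\in\Lambda_n^+$ and write

$$
e^{n-1}=\sum_{m=1}^{n-1}w_m\rho^m,\qquad w_m=(1-\omega^m)\prod_{m<i<n}\omega^i,\qquad \sum_mw_m\le1 .
$$

If $w_m>0$, then $\nu$ is stored on all the steps $m+1,\dots,n$. Iterating (4.1) gives $q^m\ge(t^n-t^m)\prod_{m<i<n}\omega^i$. Hence $w_m(t^n-t^m)\le2\tau_m$. With $x=\tau_m/(t^n-t^m)$, we obtain

$$
w_m\le\min\{1,2x\}\le\frac{3x}{1+x}\le3\log\frac{t^n-t^{m-1}}{t^n-t^m}.
$$

The last expression does not depend on $\nu$, and its sum over $m$ is $3\log(t^n/\tau_n)\le3L$. Now sum the inequality $(e^{n-1})^2\le\sum_mw_m(\rho^m)^2$ over $\nu\in\Lambda_n^+$. ∎

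### 4.2. The fully-discrete scheme

Let $\mathcal Z_h$ be the space of sequence-valued functions that are polynomials of degree $k$ on each $I_n$, with components vanishing there outside $\Lambda_n^+$. For piecewise polynomials we denote one-sided limits at $t^n$ by $\mathbf z_\pm^n$. We set $\mathbf z_-^0=\mathbf z_+^N=0$ and $[\mathbf z]^n=\mathbf z_+^n-\mathbf z_-^n$. The damped DG time derivative is the form

$$
b(\mathbf u,\mathbf z)=\sum_{n=1}^N\sum_\nu\Big(\int_{I_n}u_\nu'z_\nu\,dt+\big(u_{\nu,+}^{n-1}-\omega_\nu^{n-1}u_{\nu,-}^{n-1}\big)z_{\nu,+}^{n-1}\Big).
$$

We write $b_1$ for the same form with every $\omega_\nu^n$ replaced by $1$.

Next we make the test functions continuous. Let $\vartheta$ be the mean of the Legendre polynomials of degrees $k$ and $k+1$ on $[0,1]$, both normalized to equal $1$ at $1$. Then $\vartheta(0)=0$, $\vartheta(1)=1$, $|\vartheta|\le1$ and $\vartheta\perp\mathcal P_{k-1}$. Put

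$$
\kappa=\frac{\eta}{4C_c^2C_\Psi^2},\qquad \delta_{\nu,n}=\min\{\tau_n,\kappa h_\nu^2\}.
$$

Let $\vartheta_{\nu,n}$ be $\vartheta$ transplanted to $(t^n-\delta_{\nu,n},t^n]$ and extended by zero to the rest of $I_n$. Define

$$
(R\mathbf z)_\nu=z_\nu+[z_\nu]^n\vartheta_{\nu,n}\qquad\text{on }I_n .
$$

The function $R\mathbf z$ is continuous, equals $\mathbf z_+^n$ at $t^n$, and vanishes at $T$. Integrating by parts on each step and using $\vartheta\perp\mathcal P_{k-1}$ gives

$$
-\sum_\nu\int_0^Tu_\nu(R\mathbf z)_\nu'\,dt=b_1(\mathbf u,\mathbf z) \tag{4.4}
$$

for every piecewise polynomial $\mathbf u$ of degree $k$. Finally, put

$$
\mathcal B(\mathbf u,\mathbf z)=b(\mathbf u,\mathbf z)+\int_0^Ta(\Psi\mathbf u,\Psi R\mathbf z)\,dt .
$$

**Definition 4.3.** The scheme seeks $y_h\in\mathcal U_h$ and $\mathbf r\in\mathcal Z_h$ such that

$$
\begin{aligned}
\mathcal B(\mathbf r,\mathbf z)+B(y_h,\Psi R\mathbf z)&=(y_0,\Psi R\mathbf z(0))+\int_0^T\langle F,\Psi R\mathbf z\rangle dt\quad\forall\,\mathbf z\in\mathcal Z_h,\\
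P\Psi\mathbf r&=0 .
\end{aligned} \tag{4.5}
$$

Thus $\Psi\mathbf r$ is a running approximation of the error $y-y_h$, and its component in the current finite element space is required to vanish.

System (4.5) is a marching scheme. If $\mathbf z$ is supported in $I_{n+1}$, the earlier unknowns and data enter the equation only through the numbers

$$
m_\nu^n=\omega_\nu^nr_{\nu,-}^n+\int_{I_n}\Big((y_h,\psi_\nu)\vartheta_{\nu,n}'+\big(\langle F,\psi_\nu\rangle-a(y_h+\Psi\mathbf r,\psi_\nu)\big)\vartheta_{\nu,n}\Big)dt, \tag{4.6}
$$

where $\nu\in\Lambda_{n+1}^+$. At the start, $m_\nu^0=(y_0,\psi_\nu)$. The system is therefore block lower triangular, with square diagonal blocks of size

$$
D_n=(k+1)(\dim U_h^n+\#\Lambda_n^+).
$$

### 4.3. Stability estimates

On $\mathcal Z_h$ we use

$$
|||\mathbf z|||^2=\|\Psi\mathbf z\|_E^2+\sum_{n=0}^N|[\mathbf z]^n|_0^2,\qquad \|\mathbf z\|_*=|||\mathbf z|||+\sup_t|\mathbf z(t)|_0 .
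$$

Lemma 3.1 and the bound $\delta_{\nu,n}\le\kappa h_\nu^2$ imply

$$
\|\Psi(R\mathbf z-\mathbf z)\|_E^2\le C_\Psi^2\kappa\sum_n|[\mathbf z]^n|_0^2,\qquad
\|\Psi\mathbf z\|_X+\|\Psi R\mathbf z\|_X\le C\|\mathbf z\|_* . \tag{4.7}
$$

**Lemma 4.4.** *If $\mathbf u\in\mathcal Z_h$ satisfies $|\mathcal B(\mathbf u,\mathbf z)|\le\beta\|\mathbf z\|_*$ for all $\mathbf z\in\mathcal Z_h$, then $\|\mathbf u\|_*\le C\beta$. In particular, $\mathcal B$ is nonsingular on $\mathcal Z_h$.*

*Proof.* We have

$$
b(\mathbf u,\mathbf u)=\sum_{n=0}^N\sum_\nu\Big(\tfrac12(u_{\nu,-}^n)^2+\tfrac12(u_{\nu,+}^n)^2-\omega_\nu^nu_{\nu,-}^nu_{\nu,+}^n\Big). \tag{4.8}
$$

Each summand is affine in $\omega_\nu^n$, and is at least $\frac14([u_\nu]^n)^2$ for $\omega_\nu^n=0$ and for $\omega_\nu^n=1$. By (4.7), Young's inequality and the choice of $\kappa$,

$$
\mathcal B(\mathbf u,\mathbf u)\ge\frac18\sum_n|[\mathbf u]^n|_0^2+\frac\eta2\|\Psi\mathbf u\|_E^2 .
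$$

Consequently $|||\mathbf u|||^2\le C\beta\|\mathbf u\|_*$.

Fix $t\in I_m$. Let $\hat{\mathbf u}$ equal $\mathbf u$ before $I_m$, the discrete characteristic function of A.3 on $I_m$, and zero afterwards. Its jumps at $t^0,\dots,t^{m-1}$ are those of $\mathbf u$, and its jump at $t^m$ is bounded by $C\sup|\mathbf u|_0$. Hence $\|\hat{\mathbf u}\|_*\le C\|\mathbf u\|_*$.

The quantity $b(\mathbf u,\hat{\mathbf u})$ equals $\frac12|\mathbf u(t)|_0^2$ plus the terms of (4.8) with $n<m$. Therefore

$$
\tfrac12|\mathbf u(t)|_0^2\le\mathcal B(\mathbf u,\hat{\mathbf u})-\int_0^Ta(\Psi\mathbf u,\Psi R\hat{\mathbf u})\,dt\le C\big(\beta+|||\mathbf u|||\big)\|\mathbf u\|_* .
$$

Take the supremum over $t$ and use Young's inequality. This gives $\|\mathbf u\|_*^2\le C(\beta\|\mathbf u\|_*+|||\mathbf u|||^2)\le C\beta\|\mathbf u\|_*$. ∎

## 5. Error estimates

### 5.1. An auxiliary problem

For any $y\in E$, define $Gy=\Psi\mathbf u$, where $\mathbf u\in\mathcal Z_h$ solves

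$$
\mathcal B(\mathbf u,\mathbf z)=B(y,\Psi R\mathbf z)\qquad\forall\,\mathbf z\in\mathcal Z_h. \tag{5.1}
$$

Let $y_\nu=(y,\psi_\nu)$. The error of approximation by active coefficients is

$$
\rho_\nu=y_\nu-1_{\{\nu\in\Lambda_n\}}\bar y_\nu\qquad\text{on }I_n .
$$

We measure it by

$$
\sigma_1(y)=\Big(\int_0^T|\boldsymbol\rho|_1^2dt\Big)^{1/2},\qquad \sigma_0(y)=\operatorname*{ess\,sup}_t|\boldsymbol\rho(t)|_0 .
$$

**Theorem 5.1.** *For every $y\in E$,*

$$
\|y-Gy\|_E\le C\sigma_1(y),\qquad \|y-Gy\|_X\le C\big(\sqrt L\,\sigma_0(y)+\sigma_1(y)\big).
$$

*Proof.* *Step 1: The scheme without diffusion.* On $I_n$ we have $\bar\rho_\nu=1_{\{\nu\notin\Lambda_n\}}\bar y_\nu$. Apply Lemma 4.2(b) with $\boldsymbol\rho^n=\bar{\boldsymbol\rho}(t_-^n)$. Since $\omega_\nu^n=1$ for active indices, (4.2) becomes

$$
e_\nu^n=\omega_\nu^ne_\nu^{n-1}+(1-\omega_\nu^n)\bar y_{\nu,-}^n .
$$

Define $\mathbf v\in\mathcal Z_h$ by

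$$
v_\nu=1_{\{\nu\in\Lambda_n^+\}}(\bar y_\nu-e_\nu^{n-1})\qquad\text{on }I_n .
$$

For $n\ge1$ and $\nu\in\Lambda_{n+1}^+$, we obtain

$$
v_{\nu,+}^n-\omega_\nu^nv_{\nu,-}^n=\bar y_{\nu,+}^n-e_\nu^n-\omega_\nu^n(\bar y_{\nu,-}^n-e_\nu^{n-1})=[\bar y_\nu]^n .
$$

The first equality also holds if $\nu\notin\Lambda_n^+$, because then $\omega_\nu^n=0$. For $n=0$ we have $v_{\nu,+}^0=\bar y_{\nu,+}^0$ on $\Lambda_1^+$. Thus

$$
b(\mathbf v,\mathbf z)=b_1(\bar{\mathbf y},\mathbf z)\qquad\forall\,\mathbf z\in\mathcal Z_h. \tag{5.2}
$$

On $I_n$,

$$
y_\nu-v_\nu=\rho_\nu-1_{\{\nu\in\Lambda_n^+\}}\bar\rho_\nu+e_\nu .
$$

The projection in time is bounded in $L^2$ and $L^\infty$, and an inverse estimate gives $\tau_n|\boldsymbol\rho^n|_1^2\le C\int_{I_n}|\boldsymbol\rho|_1^2dt$. Hence (4.3) and Lemma 3.1 yield

$$
\|y-\Psi\mathbf v\|_E\le C\sigma_1(y),\qquad \|y-\Psi\mathbf v\|_{L^\infty[0,T;H]}\le C\sqrt L\,\sigma_0(y). \tag{5.3}
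$$

*Step 2: The effect of diffusion.* By (4.4), (5.1) and (5.2),

$$
\mathcal B(\mathbf u-\mathbf v,\mathbf z)=\int_0^Ta(y-\Psi\mathbf v,\Psi R\mathbf z)\,dt-\sum_{n=1}^N\sum_\nu[z_\nu]^n\int_{I_n}(y_\nu-\bar y_\nu)\vartheta_{\nu,n}'\,dt .
$$

If $\delta_{\nu,n}=\tau_n$, the last integral vanishes, because $\vartheta_{\nu,n}'\in\mathcal P_k(I_n)$. Otherwise $\|\vartheta_{\nu,n}'\|_{L^2(I_n)}\le Ch_\nu^{-1}$. Since $\mathbf y-\bar{\mathbf y}=\boldsymbol\rho-\bar{\boldsymbol\rho}$, the Cauchy–Schwarz inequality bounds the double sum by $C\sigma_1(y)|||\mathbf z|||$.

By (4.7) and (5.3), the first term is at most $C\sigma_1(y)\|\mathbf z\|_*$. Lemma 4.4 now gives $\|\Psi(\mathbf u-\mathbf v)\|_X\le C\sigma_1(y)$. Combining this with (5.3) proves both estimates. ∎

### 5.2. Symmetric error estimates

**Theorem 5.2.** *Let Assumption 2.1 hold. There are constants $\varepsilon_0>0$ and $C$, depending only on $\Omega,k,l,\eta,C_c$ and the shape-regularity bound, such that the following holds for $0<\varepsilon\le\varepsilon_0$, $y_0\in H$ and $F\in L^2[0,T;V']$.*

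*(a) Every step of (4.5) is uniquely solvable, and*

$$
\sum_n\tau_nD_n\le C\varepsilon^{-d}\sum_n\tau_n\#\mathcal T^n,\qquad \max_nD_n\le C\varepsilon^{-d}L\max_n\#\mathcal T^n .
$$

*(b) The solution satisfies*

$$
\|y-y_h\|_E\le C\inf_{v\in\mathcal U_h}\|y-v\|_E .
$$

*(c) If $\varepsilon\le\varepsilon_0L^{-1/3}$, then also*

$$
\|y-y_h\|_X\le C\inf_{v\in\mathcal U_h}\big(\sqrt L\,\|y-v\|_{L^\infty[0,T;H]}+\|y-v\|_E\big).
$$

*Proof.* For all $w\in E$ we have $\sigma_1(w)\le C\|w\|_E$ and $\sigma_0(w)\le C\|w\|_{L^\infty[0,T;H]}$. By Theorem 5.1, the operator $PG:E\to\mathcal U_h$ satisfies

$$
\|PGw\|_E\le C\|w\|_E,\qquad \|PGw\|_X\le C\big(\sqrt L\,\|w\|_{L^\infty[0,T;H]}+\|w\|_E\big). \tag{5.4}
$$

If $v\in\mathcal U_h$, then $\bar v=v$, and Lemma 3.2 gives

$$
\sigma_1(v)\le C\varepsilon^{1/2}\|v\|_E,\qquad \sigma_0(v)\le C\varepsilon^{3/2}\|v\|_{L^\infty[0,T;H]}.
$$

Since $v-PGv=P(v-Gv)$, it follows that

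$$
\|v-PGv\|_E\le C\varepsilon^{1/2}\|v\|_E,\qquad \|v-PGv\|_X\le C\big(\varepsilon^{1/2}+\sqrt L\,\varepsilon^{3/2}\big)\|v\|_X .
$$

Choose $\varepsilon_0$ so that the first factor is at most $1/2$, and so that the second is at most $1/2$ in case (c). The restriction of $PG$ to $\mathcal U_h$ then has an inverse of norm at most $2$ in $E$. In case (c) the same holds in $X$.

By (2.1), the first equation of (4.5) determines $\mathbf r$ from $y_h$, with $\Psi\mathbf r=G(y-y_h)$. The second equation becomes $PG(y-y_h)=0$. Thus the system is nonsingular, and

$$
y_h=\Pi y,\qquad \Pi=(PG|_{\mathcal U_h})^{-1}PG .
$$

A nonsingular block triangular matrix has nonsingular diagonal blocks. Together with Lemmas 3.2 and 4.2(a), this proves (a).

Finally, $\Pi v=v$ for $v\in\mathcal U_h$, so $y-y_h=(I-\Pi)(y-v)$. Parts (b) and (c) follow from (5.4). ∎

Taking $\varepsilon=\varepsilon_0$ gives (1.2) and (1.3).

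**Corollary 5.3.** *Under the assumptions of Theorem 5.2, $y_h\to y$ in $E$ whenever $h,\tau\to0$, however often the meshes change. If the norms on the right are finite, then*

$$
\|y-y_h\|_E\le C\big(h^l\|y\|_{L^2[0,T;H^{l+1}(\Omega)]}+\tau^{k+1}\|y^{(k+1)}\|_E\big).
$$

*Proof.* On $I_n$, take for $v$ the $V$-orthogonal projection of $\bar y$ onto $U_h^n$, and use standard approximation estimates. Convergence for general $y$ follows from part (b) and the density of smooth functions in $E$. ∎

### 5.3. The nonlinear optimality system

Let $d=2$, and let $a$ be symmetric and independent of time, with associated operator $\mathcal A$. Put $\mathcal W=H^1[0,T;H]\cap L^2[0,T;D(\mathcal A)]$, and write $\|\cdot\|_p$ for the norm of $L^p(Q)$. Ladyzhenskaya's inequality gives

$$
\|v\|_4^2\le C\|v\|_{L^\infty[0,T;H]}\|v\|_E. \tag{5.5}
$$

The space $\mathcal W$ embeds in $C([0,T];V)\subset L^8(Q)$. By the Aubin–Lions lemma and (5.5), it embeds compactly in $E$ and in $L^4(Q)$.

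The problem in [6] is to minimize $\frac12\|y-U\|_2^2+\frac\alpha2\|g\|_2^2$ subject to $y_t+\mathcal Ay+\phi(y)=f+g$ and $y(0)=y_0$. With $g=-\mu/\alpha$, its optimality system is

$$
\begin{aligned}
y_t+\mathcal Ay+\phi(y)+\mu/\alpha&=f, & y(0)&=y_0,\\
-\mu_t+\mathcal A\mu+\phi'(y)\mu-y&=-U, & \mu(T)&=0 .
\end{aligned} \tag{5.6}
$$

**Assumption 5.4.** *Let $\alpha>0$, $y_0\in V$, $f,U\in L^2(Q)$, and $\phi\in C^2(\mathbb R)$ with $|\phi''(u)|\le C(1+|u|)$. The pair $x=(y,\mu)\in\mathcal W^2$ solves (5.6). It is nondegenerate, meaning that the homogeneous linearized system has only the zero solution in $\mathcal W^2$.*

Nondegeneracy follows from the usual second-order sufficient condition. Indeed, testing each linearized equation with the other unknown shows that the second variation vanishes in the corresponding direction.

Put $\mathcal N(y,\mu)=(\phi(y)+\mu/\alpha,\ \phi'(y)\mu-y)$. We discretize the first equation by (4.5), and the second by (4.5) in reversed time, on the same meshes and with $\varepsilon=\varepsilon_0L^{-1/3}$. The discrete system requires $x_h=(y_h,\mu_h)$ to be the output of these two schemes for the sources $(f,-U)-\mathcal N(x_h)$.

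**Theorem 5.5.** *Let Assumptions 2.1 and 5.4 hold. There are $h_0>0$ and $C$, which may depend on $T$, the data, $\alpha$ and $x$, such that for $h+\tau\le h_0$ the discrete system has a locally unique solution satisfying*

$$
\|y-y_h\|_E+\|\mu-\mu_h\|_E\le C\inf_{v,w\in\mathcal U_h}\big(\|y-v\|_E+\|\mu-w\|_E\big).
$$

*The same estimate holds in $X$ with constant $C\sqrt L$.*

*Proof.* *Step 1: Linear operators.* Let $\Pi$ act on pairs by the forward and backward projections. Let $\mathbb S$ and $\mathbb S_h$ be the exact and discrete solution operators of the two uncoupled linear equations, with zero initial and terminal values.

By (2.1), (4.7), (5.5) and Lemma 4.4, the solution $v$ of a linear problem with initial value $v_0$ and source $F\in L^2(Q)$ satisfies $\|Gv\|_X\le C(\|v_0\|_H+\|F\|_{4/3})$. The inverse of $PG|_{\mathcal U_h}$ is bounded in $X$. Therefore

$$
\|\mathbb S_hF\|_X\le C\|F\|_{4/3},\qquad \|\Pi v\|_X\le C\|v\|_{\mathcal W}. \tag{5.7}
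$$

By Corollary 5.3 and compactness, $\|v-\Pi v\|_E\to0$ uniformly on the unit ball of $\mathcal W^2$ as $h+\tau\to0$. By (5.5) and (5.7), the same is true in $L^4(Q)$.

The map $\mathcal N:L^4(Q)^2\to L^{4/3}(Q)^2$ is continuously differentiable. Since $x\in L^8(Q)^2$, its derivative $\mathcal N'(x)$ maps $L^4(Q)^2$ boundedly into $L^2(Q)^2$. Hence $\mathbb S\mathcal N'(x)$ is compact on $L^4(Q)^2$, and $I+\mathbb S\mathcal N'(x)$ is invertible by nondegeneracy. Moreover, $\mathbb S_h\mathcal N'(x)\to\mathbb S\mathcal N'(x)$ in operator norm. Thus $I+\mathbb S_h\mathcal N'(x)$ has a uniformly bounded inverse when $h+\tau$ is small.

*Step 2: Fixed point.* Write $x_h=\Pi x+\theta$. The discrete system is $\theta=\mathbb S_h(\mathcal N(x)-\mathcal N(x_h))$, or equivalently

$$
\theta=\big(I+\mathbb S_h\mathcal N'(x)\big)^{-1}\mathbb S_h\big(\mathcal N(x)-\mathcal N(\Pi x+\theta)+\mathcal N'(x)\theta\big).
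$$

For small $h+\tau$, continuity of $\mathcal N'$ and (5.7) show that the right-hand side has Lipschitz constant at most $1/2$ on a fixed small $L^4$ ball in $\mathcal U_h^2$.

Put $\zeta=x-\Pi x$. By Hölder's inequality, (5.5) and the boundedness of $\|\zeta\|_X$,

$$
\|\mathcal N(x)-\mathcal N(\Pi x)\|_{4/3}\le C\big(\|(1+|x|)^2\|_4\|\zeta\|_2+\|\zeta\|_4^3\big)\le C\|\zeta\|_E .
$$

This tends to zero. The contraction principle gives a unique solution in the ball, with $\|\theta\|_4\le C\|\zeta\|_E$. Applying (5.7) once more gives $\|\theta\|_X\le C\|\zeta\|_E$. Since $x-x_h=\zeta-\theta$, both estimates follow from Theorem 5.2. ∎

## 6. Lower bounds

In this section $d\in\{2,3\}$, the form $a$ is symmetric and independent of time, and the time steps are uniform. Constants may depend on $T$.

**Definition 6.1.** A *linear marching scheme* with memories $M_n$ consists of linear maps

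$$
y_0\mapsto m^0\in\mathbb R^{M_0},\qquad (m^{n-1},F|_{I_n})\mapsto(m^n,y_h|_{I_n}),\quad m^n\in\mathbb R^{M_n}.
$$

These maps may depend on the operator, the partition and all the meshes.

The definition includes DG schemes with any linear transfer between meshes. By (4.6), it includes our scheme with $M_n=\#\Lambda_{n+1}^+$.

**Theorem 6.2.** *Fix an integer $p\ge0$ and a function $\Phi:\mathbb N\to\mathbb N$. A family of linear marching schemes with $M_n\le\Phi(\max_{m\le n+p}\#\mathcal T^m)$ cannot satisfy (1.2) with a uniform constant. This remains true for mesh sequences with a single refinement.*

*Proof.* Fix $q\ge1$. Use a fixed coarse mesh $\mathcal T$ on the first $N-q$ steps. On the last $q$ steps use a fixed uniform refinement whose finite element space $Y$ has dimension greater than $\Phi(\#\mathcal T)$.

Put $n=N-q-p$. For $x\in Y$, let $y$ vanish before $I_n$, increase linearly to $x$ on $I_n$, and equal $e^{-(t-t^n)\mathcal A}x$ afterwards. The linear map $x\mapsto m^n$ has a nontrivial kernel. Choose $x$ in this kernel with $\|x\|_V=1$. After $t^n$ the source vanishes, and therefore so does $y_h$.

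As $N\to\infty$, we have $e^{-t\mathcal A}x-x\to0$ in $V$, uniformly for $t\le(p+q)\tau$ and $x$ in the unit sphere of $Y$. Let $v=x$ on the last $q$ steps and $v=0$ elsewhere. Then

$$
\|y-y_h\|_E^2\ge(q-o(1))\tau,\qquad \|y-v\|_E^2\le(p+1+o(1))\tau .
$$

Since $q$ is arbitrary, no uniform constant exists. ∎

**Theorem 6.3.** *Let $N$ be sufficiently large, let $M\ge\log N$ be an integer, and suppose that $J=\lfloor\log N/(12\log M)\rfloor\ge2$. There are uniformly shape-regular meshes with $\#\mathcal T^n\le C\log^2N$ that have the following property. For every linear marching scheme with $\max_nM_n\le M$, some $y\in W(0,T)$ satisfies*

$$
\inf_{v\in\mathcal U_h}\|y-v\|_X\le5,\qquad \|y-y_h\|_{L^\infty[0,T;H]}\ge\sqrt{J-1}-1 .
$$

*Proof.* *Step 1: The meshes.* Put $r=JM+2$. Then $r\le M^3$ and $r^{2J}\le\sqrt N$. Let $\mathcal I_0$ be the union of the first $r^J$ time steps. Divide it into $r$ equal children, and repeat this division to depth $J$.

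Assign an $H$-normalized hat function $\varphi_{\mathcal I}$ to every block $\mathcal I$ of depth $1,\dots,J$. There are at most $2r^J$ blocks. We can therefore choose hats with disjoint supports from a uniform bisection mesh of size $h_*$, where $h_*^{-2}\le Cr^J$.

By A.4, there is a mesh $\mathcal T^n$ whose space contains the $J$ hats belonging to the blocks that contain $I_n$, and which has at most $CJ(1+|\log h_*|)\le C\log^2N$ elements.

*Step 2: Components invisible to the scheme.* Suppose that a block $\mathcal I_{j-1}$ of depth $j-1$ has been chosen, and let $I_n$ be its first step. Let $Y$ be the span of the hats of its children other than the first and the last. Then $\dim Y=JM$.

For $x\in Y$, consider the function that vanishes before $I_n$ and increases linearly to $x$ on $I_n$. The kernel of $x\mapsto m^n$ has codimension at most $M$ in $Y$. The squared $H$-distances of the $JM$ orthonormal hats from this kernel thus sum to at most $M$. Hence there are a child $\mathcal I_j$, neither first nor last, and an element $x_j$ of the kernel such that

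$$
\|x_j-\varphi_{\mathcal I_j}\|_H^2\le1/J,\qquad 1-1/J\le\|x_j\|_H^2\le1 .
$$

Let $y_j$ be this ramp to $x_j$, continued by $e^{-(t-t^n)\mathcal A}x_j$. On the last step of $\mathcal I_{j-1}$, multiply it by a linear cutoff that decreases to zero, and set it to zero afterwards.

Do this for $j=1,\dots,J$, and put

$$
y=\sum_jy_j,\qquad v=\sum_j1_{\mathcal I_j}\varphi_{\mathcal I_j}\in\mathcal U_h .
$$

For $y_j$, the memory is zero at the end of the first step of $\mathcal I_{j-1}$. The source then vanishes until the last step of that block. The block $\mathcal I_J$ lies strictly between these two steps. By linearity, $y_h=0$ on $\mathcal I_J$.

*Step 3: The norms.* We use $\|e^{-t\mathcal A}x-x\|_H\le C\sqrt t\,\|x\|_V$ and $\|e^{-t\mathcal A}x\|_V\le C\|x\|_V$. The $V$ norms of $x_j$ and of the hats are at most $C/h_*$, and

$$
J|\mathcal I_0|^{1/2}h_*^{-1}\le CJr^JN^{-1/2}\le CN^{-1/4}\log N .
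$$

For large $N$ it follows that $\|y\|_E+\|v\|_E\le2$ and

$$
\Big\|y-\sum_j\gamma_jx_j\Big\|_{L^\infty[0,T;H]}\le1 .
$$

Here $\gamma_j$ is the scalar cutoff formed by the two ramps. It takes values in $[0,1]$, vanishes outside $\mathcal I_{j-1}$, and equals $1$ on $\mathcal I_j$.

For $t\in\mathcal I_{i-1}\setminus\mathcal I_i$,

$$
\sum_j\gamma_j(t)x_j-v(t)=\sum_{j<i}(x_j-\varphi_{\mathcal I_j})+\gamma_i(t)x_i .
$$

Terms of different depths have disjoint supports, so the $H$ norm of this expression is at most $2$. On $\mathcal I_J$ the corresponding norm is at most $1$. Thus $\|y-v\|_X\le5$.

On $\mathcal I_J$, where $y_h=0$, we have $\|y(t)\|_H\ge\|\sum_jx_j\|_H-1\ge\sqrt{J-1}-1$. ∎

**Remark 6.4.** Suppose that the memory exceeds the size of the largest mesh by at most a fixed power of $\log N$. Theorem 6.3 then gives a constant of at least $c\sqrt{\log N/\log\log N}$ in $X$. Our scheme with $\varepsilon=\varepsilon_0L^{-1/3}$ belongs to this class and has constant at most $C\sqrt{\log N}$.

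## 7. Conclusion

On prescribed shape-regular meshes, the subspace error can be eliminated from the energy estimate at the price of a constant factor in the time-averaged number of unknowns. In the norm $X$, a factor close to $\sqrt{\log N}$ remains for every linear marching scheme with polylogarithmic memory overhead.

A gap of $\sqrt{\log\log N}$ separates our upper and lower bounds. We have counted unknowns and memory, and have not analyzed arithmetic cost or quadrature, or computed $\varepsilon_0$. In Theorem 5.5 the dependence on $\alpha$ is not tracked, and the discrete system need not be the optimality system of a discrete minimization problem.

## Appendix A. Quoted results

**A.1. Quasi-interpolation [13].** On a conforming shape-regular simplicial mesh of $\Omega$, there is a linear projection from $H$ onto the Lagrange space with zero boundary values that is bounded in $H$ and in $V$. The bounds depend only on $\Omega$, the degree and the shape regularity.

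**A.2. Multilevel norm equivalence [4, 18].** For the spaces $S_i$ of Section 3 and all $v\in V$,

$$
\|v\|_V^2\simeq\|v\|_H^2+\sum_{i\ge0}4^i\inf_{w\in S_i}\|v-w\|_H^2 .
$$

**A.3. Discrete characteristic function [7, Section 2.3].** Let $t\in I_m$. For a vector-valued polynomial $u$ of degree $k$, there is a unique polynomial $\hat u$ of degree $k$ with

$$
\hat u(t^{m-1})=u(t^{m-1}),\qquad \int_{I_m}\hat u\,q=\int_{t^{m-1}}^tu\,q\quad\forall\,q\in\mathcal P_{k-1}.
$$

The map $u\mapsto\hat u$ acts only on the time variable. For values in any semi-inner product space, it is bounded in $L^2(I_m)$ and $L^\infty(I_m)$ by a constant depending only on $k$.

**A.4. Bisection [3, 20].** For a suitably labelled initial mesh, bisection with conforming closure produces uniformly shape-regular meshes, and its uniform refinements are conforming. The total number of added elements is at most a constant times the total number of marked elements.

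In particular, take $J$ interior vertices of the uniform mesh of generation $i$. Repeatedly mark the elements of generation less than $i$ that contain one of these points. After at most $i$ rounds, this gives a mesh with $O(1+Ji)$ elements whose space contains the $J$ corresponding hat functions.
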